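# Measure and Veto: Dimension-Free Differential Privacy for Recommendation and Other Quantum Algorithms on Data Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many users are needed to reproduce the output distribution of the Kerenidis–Prakash recommendation algorithm under user-level $(\varepsilon,\delta)$-differential privacy (DP). The $m$ preference rows have norm at most one, and singular values are filtered smoothly at the threshold $\sqrt{m/k}$. We assume no incoherence, spectral gap or data distribution.

Our mechanism draws an $\ell_2$-sample from a small subsample of users and occasionally vetoes it. With $\tilde O(k\sqrt Q/\varepsilon+k/(\alpha\varepsilon))$ users, it answers $Q$ adaptive queries, each within total variation $\alpha$ of a fresh ideal answer. With $\tilde O(kq/\varepsilon^2+k/(\alpha\varepsilon))$ users, it serves every user $q$ times under joint DP. Neither these bounds nor the number of sample-and-query operations depends on the number of products.

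The mechanism also covers every quantum circuit that sees the data only by evolving for time $\tau$ under averages of bounded per-user Hamiltonians. There $\tilde O(\tau\sqrt Q/\varepsilon+\tau^2/(\alpha\varepsilon))$ users suffice, although the mechanism is not efficient in general. For small $\alpha$, $\delta\le c/m^3$ and sufficiently many outcomes, all three bounds are optimal: the first term up to a constant factor, and the second up to logarithmic factors.

## 1 Introduction

The quantum recommendation algorithm of Kerenidis and Prakash [2] projects a user's preferences onto the leading singular vectors of the preference matrix and measures the resulting state. Tang [3] showed how to sample classically from nearly the same distribution. Both algorithms return a random product and never publish the low-rank model.

Li, Ying and Guan [1] proposed that this randomness should itself protect the users. They considered one invocation, a change of one rating, and an incoherent matrix. They left three problems for future work: protecting whole users, accounting for implementation errors, and treating other quantum algorithms. A deployed service must also survive a large number of invocations. This leads to the following question.

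> *How many times can a data-dependent state be measured while every user stays private, and how much must the measurement statistics change to allow it?*

Some change is necessary. If the exact sampler serves each user once, it can expose a user with probability $\Omega(k/m)$ (Proposition 1). We show that a small correction suffices, and that its size barely depends on the number of measurements.

**Theorem 1 (Main Result Preview, Informal).** *Suppose that each answer must be within total variation $\alpha$ of a fresh ideal answer. For rows of norm at most one and a smooth filter at singular value $\sqrt{m/k}$, the following numbers of users suffice for user-level $(\varepsilon,\delta)$-DP on all databases:*

$$\tilde O\Big(\frac{k\sqrt Q}{\varepsilon}+\frac{k}{\alpha\varepsilon}\Big)\ \text{ for $Q$ adaptive queries},\qquad \tilde O\Big(\frac{kq}{\varepsilon^2}+\frac{k}{\alpha\varepsilon}\Big)\ \text{ for $q$ answers to every user (joint DP)}.$$

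*For any averaging circuit of time $\tau$ (Definition 2), $\tilde O(\tau\sqrt Q/\varepsilon+\tau^2/(\alpha\varepsilon))$ users suffice for $Q$ queries. For small $\alpha$, $\delta\le c/m^3$ and sufficiently many outcomes, these bounds are worst-case optimal up to logarithmic factors.*

Here $\tilde O$ hides logarithms of $m$, $Q$ and $1/\delta$. It hides no dependence on the dimension.

**Technical challenge and our technique.** One user moves the amplitude vector by $O(k/m)$ in Euclidean norm. This controls the typical privacy loss. It does not control the tail, because the user may move an amplitude away from zero. Covering every coordinate with noise would cost a power of the dimension.

We instead cap the amplitude of the sampled outcome at twice its typical value on independent subsamples. After the cap, one user changes each output probability by a factor close to one, apart from negligible mass. The cap preserves the Euclidean sensitivity up to a constant, and it removes only a second-order amount of probability.

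**Comparison to classical DP recommendation systems.** Noisy releases of a low-rank model [11–13] require a number of users polynomial in the number of products. Generic reductions from stability to privacy [15–17] avoid that dependence. When composed over many queries, however, they multiply the cost of accuracy by $\sqrt Q$. In our bounds the two costs add.

Our contributions are:

1. **A general mechanism** that turns Euclidean stability of amplitudes into DP under adaptive composition (Theorem 2).
2. **A quantum-inspired recommender** with user-level privacy, whose analysis includes its subsampling and estimation errors, together with an extension to all averaging circuits (Theorem 3).
3. **Matching lower bounds**, which also apply to servers with memory and unlimited computation (Theorem 4).

**Organization of the paper.** Sections 2–4 give the background, the algorithms and the threat model. Section 5 develops the perturbation bounds, and Section 6 proves privacy and accuracy. Section 7 contains the lower bounds and comparisons. Two proofs are deferred to Appendix A.

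## 2 Preliminaries

Throughout, $0<\varepsilon,\alpha\le1$, $0<\delta\le1/2$, $k,\tau\ge1$, and $\ell=\ln(2/\delta)$. The letters $C$ and $c$ denote positive constants that may change between occurrences. They depend only on the function $\phi$ fixed in Section 2.3.

### 2.1 Quantum Computation

A circuit has a finite set $Y$ of successful outcomes and an amplitude vector $\Psi\in\mathbb C^Y$ with $\|\Psi\|\le1$. One run gives $y$ with probability $|\Psi_y|^2$ and otherwise fails.

**Definition 1 (Ideal answer).** For $p\in[0,\infty)^Y$, let $\mathrm{Poi}(p)$ be the random multiset in which each $y$ occurs an independent $\mathrm{Poisson}(p_y)$ number of times. The *ideal answer* is $\mathrm{Poi}(|\Psi|^2)$.

Equivalently, we run the circuit a $\mathrm{Poisson}(1)$ number of times and list the successes. The answer contains $\|\Psi\|^2$ independent $\ell_2$-samples on average. The total variation distance between $\mathrm{Poi}(p)$ and $\mathrm{Poi}(p')$ is at most $\|p-p'\|_1$.

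**Definition 2 (Averaging circuit).** On a database $D=(z_1,\dots,z_m)$, an *averaging circuit of time $\tau$* measures the state

$$U\,\mathcal T\exp\Big(\mathrm i\int_0^\tau\frac1m\sum_{i=1}^mH(t,z_i)\,dt\Big)|0\rangle .$$

Here $\mathcal T\exp$ is the time-ordered exponential, $U$ is unitary, and $H(t,z)$ is Hermitian, piecewise constant in $t$, and of norm at most one. Both $U$ and $H$ may depend on a query $x$. We write $\Psi(D,x)$ for the amplitudes of the successful outcomes.

Controlled evolutions fit this definition. So do arbitrary data-independent gates between evolutions, since they can be absorbed by conjugating $H$. Phase estimation on the covariance matrix of bounded rows is one example.

### 2.2 Linear Algebra

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. If $A,B$ are symmetric, $Au=au$ and $Bv=bv$, then

$$u^\top(f(A)-f(B))v=(f(a)-f(b))\,u^\top v.\tag{1}$$

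Summing squares over eigenbases gives $\|f(A)-f(B)\|_F\le\mathrm{Lip}(f)\|A-B\|_F$.

We also use the matrix Bernstein inequality [6]. Let $X_a$ be independent, centered, symmetric $d\times d$ matrices with $\|X_a\|\le R$ and $\|\sum_a\mathbb EX_a^2\|\le\sigma^2$. Then

$$\Pr\Big[\Big\|\sum_aX_a\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).\tag{2}$$

### 2.3 Recommendation Problem

The preference matrix $T\in\mathbb R^{m\times n}$ has rows $z_i$ with $\|z_i\|\le1$. Each user can ensure this by rescaling their own row. Put $\Sigma=T^\top T/m$.

The algorithms of [2, 3] keep the singular values above a threshold and allow a transition window below it. We fix a smooth transition. Let $\phi:\mathbb R\to[0,1]$ be smooth and compactly supported, equal to $0$ on $[0,1/3]$ and to $1$ on $[1/2,1]$. For a query $x$ with $\|x\|\le1$, define

$$g(u)=\phi\Big(\frac{ku}{1+ku}\Big),\qquad\Psi(D,x)=g(\Sigma)x .$$

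Thus $g=0$ on $[0,1/(2k)]$ and $g=1$ on $[1/k,\infty)$, and $g(\Sigma)$ has rank less than $2k$. If $\Sigma$ has no eigenvalue inside the window, then $\Psi(D,z_i)$ is exactly row $i$ of the truncated SVD. For unit rows and singular value threshold $\sigma$, we have $k=\|T\|_F^2/\sigma^2$. This is the parameter that governs the running times in [2, 3].

As in [3], *sample-and-query access* lets us read entries of rows and queries, read row norms, and draw $\ell_2$-samples from rows. We count these operations and exact real arithmetic at unit cost.

### 2.4 Differential Privacy

Databases $D\sim D'$ are neighbours if they differ in one user's entire record. Two distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(A)\le e^\varepsilon P'(A)+\delta$ for every event $A$, and also with $P$ and $P'$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on neighbours are $(\varepsilon,\delta)$-close. Changing $b$ records then gives $(b\varepsilon,be^{b\varepsilon}\delta)$-close outputs [4].

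## 3 Quantum and Quantum-Inspired Algorithms with a Veto

**Definition 3 (Sampler).** A *sampler* with subsample size $s$ and envelope $\Lambda\ge1$ takes a list $S$ of $s$ records, a query and a random seed. These determine a vector $\psi\in\mathbb C^Y$ and a sub-probability vector $\nu$ with $|\psi_y|^2\le\Lambda\nu_y$ for all $y$. A *draw* from $D$ uses $s$ independent uniform indices in $[m]$ and a fresh seed.

**Algorithm 1 (Measure and veto).** The inputs are a sampler, an integer $h\ge1$, a database and a query. Repeat the following a $\mathrm{Poisson}(\Lambda)$ number of times.

1. Make $2h+1$ independent draws $(\psi^0,\nu^0),\dots,(\psi^{2h},\nu^{2h})$.
2. Sample $y$ from $\nu^0$. If this fails, end the repetition.
3. Put $v_a=|\psi^a_y|$. Let $M$ be the mean of the $h$ smallest values among $v_1,\dots,v_{2h}$.
4. Add $y$ to the answer with probability $\min(v_0,2M)^2/(\Lambda\nu^0_y)$.

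By Poisson thinning, the answer has law $\mathrm{Poi}(P)$, where for each fixed $y$,

$$P_y=\mathbb E\min(v_0,2M)^2.\tag{3}$$

**The circuit sampler.** Divide $[0,\tau]$ into $s$ equal slices. During slice $a$, replace the average Hamiltonian by $H(t,S_a)$, as in Campbell's randomized compiler [7]. Let $\psi$ be the resulting amplitudes, and take $\Lambda=1$ and $\nu=|\psi|^2$. Step 2 is then a measurement. Its outcome is always kept if $v_0\le2M$.

**The recommendation sampler.** Let $Z$ be the $s\times n$ matrix of sampled rows. Put

$$\Sigma_S=Z^\top Z/s,\qquad K=ZZ^\top/s,\qquad w=Zx/\sqrt s.$$

Define $\tilde g(u)=g(u)/u$ for $u>0$, and $\tilde g(u)=0$ otherwise. Then $|\tilde g|\le2k$, $\mathrm{Lip}(\tilde g)\le Ck^2$, and

$$g(\Sigma_S)x=Z^\top\tilde g(K)w/\sqrt s.$$

We estimate the inner products in $K$ and $w$ as in [3]. To estimate $\langle z,z'\rangle$ for a row $z\neq0$, draw an $\ell_2$-sample $y$ of $z$ and return $\|z\|^2z'_y/z_y$. This estimator is unbiased and has second moment at most one. Average $\lceil Ck^4s^2\rceil$ copies and clip to $[-1,1]$.

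This gives a symmetric matrix $\hat K$ and a vector $\hat w$ with $\|\hat w\|\le1$. Both $\mathbb E\|\hat K-K\|_F^2$ and $\mathbb E\|\hat w-w\|^2$ are at most $1/(Ck^4s^2)$. Set

$$\psi=Z^\top\tilde g(\hat K)\hat w/\sqrt s,\qquad \nu_y=\frac1s\sum_aZ_{ay}^2,\qquad\Lambda=4k^2.$$

The envelope condition follows from Cauchy–Schwarz. Since $\|Z\|\le\sqrt s$, the Frobenius bound following (1) shows that, for $C$ large enough and every $S$,

$$\mathbb E_{\rm seed}\|\psi-g(\Sigma_S)x\|^2\le s^{-2}.\tag{4}$$

The vector $\psi$ is stored as $s$ coefficients and is never written out. One answer costs $O(k^6s^4h)$ operations in expectation.

## 4 Threat Model

A trusted server holds $D$. The adversary knows all other records and sees only the answers. We consider two interfaces.

**Open queries.** The adversary chooses $Q$ queries adaptively. The whole transcript must be $(\varepsilon,\delta)$-DP.

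**Own-row queries.** Each user $j$ receives $q$ answers to the query $z_j$, so $Q=mq$. For every $i$, the answers of all other users together must be $(\varepsilon,\delta)$-DP in $z_i$. This is joint DP [5].

A server is *$\alpha$-accurate* if, for every database, past transcript and query, its next answer is within total variation $\alpha$ of the ideal answer.

## 5 Perturbation Methods

### 5.1 Perturbing a Capped Amplitude

Fix a query and an outcome $y$. Couple draws $\psi$ from $D$ and $\psi'$ from a neighbour $D'$ by using the same indices and seed. Put $v=|\psi_y|$ and $v'=|\psi'_y|$, so that $\Pr[v\ne v']\le s/m$. Let $P_y$ and $P'_y$ be given by (3), and define

$$\rho_y=4^{-h}(\mathbb Ev^2+\mathbb Ev'^2).$$

If $\rho_y=0$, then $y$ never occurs under either database, and we discard it.

**Lemma 1.** *We have*

$$\Big|\ln\frac{P_y+\rho_y}{P'_y+\rho_y}\Big|\le1024(2h+1)\frac sm,\qquad\Big|\sqrt{P_y+\rho_y}-\sqrt{P'_y+\rho_y}\Big|\le160\,\mathbb E|v-v'| .$$

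*Proof.* For $\theta\in[0,1]$, let $v_\theta$ equal $v'$ with probability $\theta$ and $v$ otherwise. Let $F=\min(v_0,2M)^2$. Write $P(\theta)$ for its expectation when all $2h+1$ arguments are independent copies of $v_\theta$.

Sort $2h-1$ such copies as $u_1\le\dots\le u_{2h-1}$, and put $M^+=(u_1+\dots+u_h)/h$. If the remaining argument of $M$ has value $r$, then

$$M=\frac{u_1+\dots+u_{h-1}+\min(u_h,r)}h\le M^+\le u_h.\tag{5}$$

We first show that

$$\mathbb E(M^+)^2\le256\,(P(\theta)+\rho_y).\tag{6}$$

Let $\pi(u)=\Pr[v_\theta\ge u]$. If both $r$ and $v_0$ are at least $u_h$, then $F\ge(M^+)^2$. Hence

$$P(\theta)\ge\mathbb E\big[(M^+)^2\pi(u_h)^2\big].$$

So the event $\pi(u_h)\ge1/16$ contributes at most $256P(\theta)$ to the left side of (6).

On the complementary event, $h$ of the $2h-1$ copies are at least $M^+$ and lie in the set $\{\pi<1/16\}$. This set has probability at most $1/16$. Take a union bound over those $h$ copies, using one of them to bound $(M^+)^2$. The contribution is at most

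$$\binom{2h-1}{h}16^{-(h-1)}\,\mathbb Ev_\theta^2\le16\rho_y .$$

This proves (6).

The function $P(\theta)$ is a polynomial, and its derivative is a sum of $2h+1$ terms. In each term, one argument of $F$ changes from $v$ to $v'$, while the others are independent copies of $v_\theta$. Form $M^+$ from $2h-1$ unchanged arguments of $M$. It is then independent of $(v,v')$.

By (5), $F$ lies in $[0,4(M^+)^2]$. It is $4M^+$-Lipschitz in $v_0$, and $(8M^+/h)$-Lipschitz in a changing argument of $M$. Using (6), we obtain

$$\Big|\frac{dP}{d\theta}\Big|\le4(2h+1)\frac sm\,\mathbb E(M^+)^2\le1024(2h+1)\frac sm\,(P(\theta)+\rho_y),$$

$$\Big|\frac{dP}{d\theta}\Big|\le20\,\mathbb EM^+\,\mathbb E|v-v'|\le320\sqrt{P(\theta)+\rho_y}\;\mathbb E|v-v'| .$$

Integrating the derivatives of $\ln(P+\rho_y)$ and $\sqrt{P+\rho_y}$ over $[0,1]$ finishes the proof. ∎

The next lemma bounds the probability removed by the veto.

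**Lemma 2.** *We have $0\le\mathbb E|\psi_y|^2-P_y\le6\operatorname{Var}|\psi_y|$. Consequently, for any $\Psi$ with $\|\Psi\|\le1$,*

$$\big\|P-|\Psi|^2\big\|_1\le2\|\mathbb E\psi-\Psi\|+7\,\mathbb E\|\psi-\Psi\|^2.\tag{7}$$

*Proof.* The difference equals $\mathbb E(v_0^2-4M^2)_+$. The identity

$$\tfrac43(v_0-M)^2-(v_0^2-4M^2)=\tfrac13(v_0-4M)^2$$

bounds it by $\frac43\mathbb E(v_0-M)^2$. By convexity, $(v_0-M)^2\le\frac1h\sum_{a=1}^{2h}(v_0-v_a)^2$, and the right side has mean $4\operatorname{Var}|\psi_y|$. This proves the first claim.

For (7), use $\operatorname{Var}|\psi_y|\le\mathbb E|\psi_y-\Psi_y|^2$ and

$$\mathbb E|\psi_y|^2-|\Psi_y|^2=2\operatorname{Re}\big(\overline{\Psi_y}(\mathbb E\psi_y-\Psi_y)\big)+\mathbb E|\psi_y-\Psi_y|^2 .$$

Then sum over $y$ and apply Cauchy–Schwarz. ∎

### 5.2 Perturbing the Singular Value Filter

**Lemma 3.** *Let $k\le m$ and $s\ge Ck\ln(2m)$. Let $S,S'$ be coupled subsamples of $D\sim D'$, and put $\Gamma=g(\Sigma_{S'})-g(\Sigma_S)$. Then:*

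1. *Both $\|\mathbb Eg(\Sigma_S)-g(\Sigma)\|$ and $\mathbb E\|g(\Sigma_S)-g(\Sigma)\|^2$ are at most $Ck\ln(2m)/s$.*
2. *$\mathbb E\|\Gamma\|_F\le Ck/m$.*
3. *$\mathbb E\|\Gamma\Sigma^{1/2}\|_F\le C\sqrt k/m$.*

The proof is in Appendix A.1. Part 3 says that the users' own rows cannot all be worst-case queries. It is the reason that the own-row bound is linear in $k$.

## 6 Differential Privacy of the Algorithms

### 6.1 Main Result

For $D\sim D'$ and a query $x$, let $\eta(x)=\mathbb E\|\psi-\psi'\|$, under the coupling of Section 5.1.

**Theorem 2 (Stable amplitudes give privacy).** *Run Algorithm 1 on at most $Q$ adaptive queries, with $h=\lceil\log_4(16Q\Lambda/\delta)\rceil$. Suppose that $m\ge Csh\ell/\varepsilon$, and that every allowed query sequence satisfies*

$$\sum_j\eta(x_j)^2\le\frac{\varepsilon^2}{C\ell}.\tag{8}$$

*Then the transcripts on $D$ and $D'$ are $(\varepsilon,\delta)$-close.*

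*Proof.* For the analysis only, replace each answer by $\mathrm{Poi}(P+\rho)$ under $D$, and by $\mathrm{Poi}(P'+\rho)$ under $D'$. Since $\sum_y\rho_y\le2\Lambda4^{-h}$, this padding changes each transcript law by at most $\delta/8$ in total variation.

Let $\lambda=2\ell/\varepsilon\ge1$. For one query and one outcome, write $p=P_y+\rho_y$, $p'=P'_y+\rho_y$ and $u=\ln(p/p')$. Lemma 1 and the condition on $m$ give $|\lambda u|\le1$.

Consider the likelihood ratio of $\mathrm{Poisson}(p)$ to $\mathrm{Poisson}(p')$. Under $\mathrm{Poisson}(p)$, the logarithm of its $\lambda$-th moment is

$$p\big[(e^{\lambda u}-1-\lambda u)+\lambda(e^{-u}-1+u)\big]\le2\lambda^2pu^2\le16\lambda^2\big(\sqrt p-\sqrt{p'}\big)^2 .$$

Here we used $e^t-1-t\le t^2$ and $(1-e^{-t/2})^2\ge t^2/8$ for $|t|\le1$.

Outcomes are independent, so these logarithms add. By Lemma 1 and Minkowski's inequality,

$$\sum_y\Big(\sqrt{P_y+\rho_y}-\sqrt{P'_y+\rho_y}\Big)^2\le160^2\sum_y\big(\mathbb E|\psi_y-\psi'_y|\big)^2\le160^2\eta(x)^2 .$$

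Let $L$ be the log-likelihood ratio of the padded transcripts. Conditioning successively on the past gives

$$\mathbb E\exp\Big(\lambda L-16\cdot160^2\lambda^2\sum_j\eta(x_j)^2\Big)\le1 .$$

With $C$ large enough in (8), it follows that $\mathbb Ee^{\lambda L}\le e^{\ell}$. Markov's inequality gives $\Pr[L>\varepsilon]\le e^{-\ell}=\delta/2$.

By symmetry, the padded transcripts are $(\varepsilon,\delta/2)$-close. Removing the padding adds at most $(1+e^\varepsilon)\delta/8\le\delta/2$. ∎

**Theorem 3 (Main Result).** *Algorithm 1 is $\alpha$-accurate and $(\varepsilon,\delta)$-private, in the sense of Section 4, in each of the following cases.*

**(a)** *Any averaging circuit of time $\tau$, with $Q$ open queries, if*
$$m\ge C\Big(\frac{\tau\sqrt{Q\ell}}{\varepsilon}+\frac{\tau^2\ell\ln(2Q/\delta)}{\alpha\varepsilon}\Big).$$

**(b)** *The recommendation problem of Section 2.3, with $Q$ open queries, if*
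$$m\ge C\Big(\frac{k\sqrt{Q\ell}}{\varepsilon}+\frac{k\ln^3(2mQ/\delta)}{\alpha\varepsilon}\Big).$$

**(c)** *The same problem with $q$ own-row queries per user, if*
$$m\ge C\Big(\frac{kq\ell}{\varepsilon^2}+\frac{k\ln^3(2mq/\delta)}{\alpha\varepsilon}\Big).$$

*In (b) and (c), an answer takes $O(k^{10}\alpha^{-4}\ln^5(2mQ/\delta))$ classical operations in expectation, given sample-and-query access.*

*Proof of (a).* Let $U_a(z)$ be the evolution on slice $a$ with record $z$. Let $\bar U_a$ be the evolution on that slice with the average Hamiltonian. Duhamel's formula gives

$$\|U_a(z)-I\|\le\frac\tau s,\qquad\Big\|U_a(z)-I-\mathrm i\int_{\text{slice }a}H(t,z)\,dt\Big\|\le\frac{\tau^2}{2s^2},$$

and the analogous bounds hold for $\bar U_a$. The first-order terms agree in expectation over a uniform record $z$. Hence $\|\mathbb EU_a(z)-\bar U_a\|\le\tau^2/s^2$.

The slices are independent, so telescoping gives $\|\mathbb E\psi-\Psi\|\le\tau^2/s$ for the full unit states. For these states,

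$$\mathbb E\|\psi-\Psi\|^2=2\operatorname{Re}\langle\Psi,\Psi-\mathbb E\psi\rangle\le2\tau^2/s.$$

Restricting to successful outcomes can only decrease both quantities. By (7), the choice $s=\lceil16\tau^2/\alpha\rceil$ gives accuracy $\alpha$.

The changed record is used in $s/m$ slices on average, and each use moves the state by at most $2\tau/s$. Thus $\eta(x)\le2\tau/m$. The two terms in (a) now give the two hypotheses of Theorem 2.

*Proof of (b) and (c).* The hypotheses imply $k\le m$. Take $s=\lceil C'k\ln(2m)/\alpha\rceil$ for a large constant $C'$. Accuracy follows from (4), (7) and Lemma 3(1). Since $h=O(\ln(2mQ/\delta))$, the second term in each bound gives $m\ge Csh\ell/\varepsilon$. The operation count follows from Section 3.

It remains to check (8). The coupled draws coincide unless the changed user is sampled, which has probability at most $s/m$. By (4),

$$\eta(x)\le\mathbb E\|\Gamma x\|+\frac sm\cdot\frac2s=\mathbb E\|\Gamma x\|+\frac2m .\tag{9}$$

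For open queries, Lemma 3(2) gives $\eta(x)\le Ck/m$. This proves (b).

For own-row queries, let $i$ be the changed user. The other users' queries are the same under both databases, and $\sum_{j\ne i}z_jz_j^\top\preceq m\Sigma$. Minkowski's inequality and Lemma 3(3) give

$$\Big(\sum_{j\ne i}\eta(z_j)^2\Big)^{1/2}\le\sqrt m\;\mathbb E\|\Gamma\Sigma^{1/2}\|_F+\frac2{\sqrt m}\le C\sqrt{\frac km}.$$

So the sum in (8) is at most $Cqk/m$. This proves (c). ∎

### 6.2 Discussion

**What measurement provides by itself.** Without the veto, the additive parameter cannot be made negligible.

**Proposition 1.** *Let $3\le k\le m$ and $n\ge2$. The server that returns ideal recommendation answers to $Q$ open queries is $(\varepsilon,CQk^2/(\varepsilon m^2))$-DP. For any $\varepsilon$, it requires $\delta\ge c\min(1,Qk^2/m^2)$. With one own-row query per user, it requires $\delta\ge ck/m$.*

*Proof.* By (1), one user moves $\Psi$ by at most $Ck/m$. The Hellinger affinity of $\mathrm{Poi}(p)$ and $\mathrm{Poi}(p')$ is $\exp(-\frac12\|\sqrt p-\sqrt{p'}\|^2)$. Conditioning on the past, the transcript laws $R,R'$ therefore satisfy $\|\sqrt R-\sqrt{R'}\|^2\le CQk^2/m^2$. The upper bound follows by summing the scalar inequality

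$$(r-e^\varepsilon r')_+\le\frac{(\sqrt r-\sqrt{r'})^2}{1-e^{-\varepsilon}}.$$

For the lower bounds, use Lemma 4 of Appendix A.2 with $u_1=e_y$ and all other $u_i=0$. On the query $e_0$, product $y$ has intensity $\Theta(k^2/m^2)$. Its intensity is zero when $u_1=0$. In the own-row case, $\Theta(m/k)$ other users make this query. ∎

**Recommendation quality.** The proof of Theorem 3 gives $\|P-|\Psi|^2\|_1\le\alpha$. Each returned product is therefore within total variation $\alpha/\|\Psi\|^2$ of an exact $\ell_2$-sample of $\Psi$. The probability of a bad recommendation rises by at most this amount.

**Other samplers.** Theorem 2 does not require a quantum origin. Suppose a randomized algorithm on $s$ records has output laws $p_S$ with $\|\sqrt{p_S}-\sqrt{p_{S'}}\|\le B/s$ for all neighbours and queries. Take $\psi=\sqrt{p_S}$. Then $\eta\le B/m$, so $m\ge C(B\sqrt{Q\ell}+sh\ell)/\varepsilon$ records suffice for privacy. By Lemma 2 and the Efron–Stein inequality, a sample is vetoed with probability at most $3B^2/s$.

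## 7 Lower Bounds and Comparison

### 7.1 Optimality

**Theorem 4.** *There is a constant $c>0$ with the following property. Suppose that $3\le k,\tau\le m$, $\alpha\le c$, $\delta\le c/m^3$ and $n>2\max(Q,m/\delta)$. Then every $\alpha$-accurate, $(\varepsilon,\delta)$-private server satisfies:*

**(a)** *$m\ge c\big(\tau\sqrt{Q\ell}/\varepsilon+\tau^2\ell/(\alpha\varepsilon)\big)$, for a certain averaging circuit of time $\tau$ with $n$ outcomes;*

**(b)** *$m\ge c\big(k\sqrt{Q\ell}/\varepsilon+k\ell/(\alpha\varepsilon)\big)$, for recommendation with open queries;*

**(c)** *$m\ge c\big(kq\ell/\varepsilon^2+k\ell/(\alpha\varepsilon)\big)$, for recommendation with own-row queries.*

The proof is in Appendix A.2. The first terms match Theorem 3 up to constants, including the dependence on $\delta$.

### 7.2 Comparison of Algorithms

The table lists sufficient numbers of users, with logarithms omitted. Its first two rows are our own direct applications of the cited techniques to this task.

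| Method | $Q$ open queries | $q$ own-row queries |
|---|---|---|
| Gaussian noise on $\Sigma$ [11] | $k\sqrt n/(\alpha\varepsilon)$ | $k\sqrt n/(\alpha\varepsilon)$ |
| Correlated sampling and composition [15, 16] | $k\sqrt Q/(\alpha^2\varepsilon)$ | $k^2q/(\alpha^4\varepsilon^2)$ |
| Algorithm 1 | $k\sqrt Q/\varepsilon+k/(\alpha\varepsilon)$ | $kq/\varepsilon^2+k/(\alpha\varepsilon)$ |

For averaging circuits, the second method gives $\tau^2\sqrt Q/(\alpha^2\varepsilon)$. Theorem 3(a) reduces the coefficient of $\sqrt Q/\varepsilon$ from $\tau^2/\alpha^2$ to $\tau$. Publishing a noisy model remains preferable when $Q$ is much larger than $n/\alpha^2$.

### 7.3 Limitations

**Efficiency.** Step 3 of Algorithm 1 evaluates output amplitudes, which can be computationally hard for a general circuit. Theorem 3(a) therefore bounds only the number of users. We have not optimized constants or the running time in (b) and (c).

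**The parameter $k$.** It measures the threshold, and can greatly exceed the retained rank for sparse or noisy data. A hard rank cutoff without a spectral gap is not covered.

**Scope of optimality.** The lower bounds concern fresh samples from the prescribed distribution. They do not apply to services that may reuse recommendations. A polylogarithmic gap remains in the accuracy terms.

## 8 Related Works

**Privacy of quantum algorithms.** The idea of treating the recommender's own sampling as its privacy mechanism is due to Li, Ying and Guan [1]. Our proofs do not use their perturbation estimates. Angrisani, Doosti and Kashefi [21] studied privacy amplification from quantum encodings and from quantum-inspired subsampling.

**Private sampling.** Raskhodnikova et al. [18] introduced private sampling from distributions. Cheu and Nayak [19] studied the release of many samples, and Zare Moayedi et al. [20] treat the Gaussian case. Afzali et al. [17] construct private samplers for every learnable class. These works assume independent data from an unknown distribution, whereas our database is arbitrary and our queries are adaptive.

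**Stability and privacy.** Algorithm 1 belongs to the subsample-and-aggregate family [14]. The closest general reductions use correlated sampling [15, 16] and already avoid dependence on the output dimension. Dwork and Feldman [23] use uniform stability for private prediction. Vyas, Kakade and Barak [22] reject generated samples that are too unlikely under reference models, for a different protection goal. What we add is a rejection rule that satisfies both Lemma 1 and Lemma 2, which leads to the sharp rates.

**Standard tools.** The moment calculation in Theorem 2 is Rényi accounting [24]. The lower bound on the number of queries uses fingerprinting [8, 10] together with the group-privacy idea of Steinke and Ullman [9].

## 9 Conclusion and Future Work

For smoothly filtered recommendation and for averaging circuits, sampling with an occasional veto protects whole users for a number of open queries quadratic in $m$. The number of users needed is independent of the dimension and, in the regime of Theorem 4, optimal up to logarithms.

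**Future work.** It remains to close the logarithmic gap in the accuracy terms. It is also open which classically hard circuits admit an efficient veto.

## A Deferred Proofs

### A.1 Proof of Lemma 3

Put $W=(I+k\Sigma)^{-1/2}$ and $X=kW(\Sigma_S-\Sigma)W$. Then $X$ is an average of $s$ independent matrices $ww^\top-\mathbb Eww^\top$, where $w=\sqrt k\,Wz$ for a uniform row $z$. We have $\|w\|^2\le k$ and $\mathbb Eww^\top\preceq I$.

These matrices act on the row span, which has dimension at most $m$. So (2) applies with $R=\sigma^2=k/s$. Since $s\ge Ck\ln(2m)$, it gives

$$\mathbb E\|X\|^2\le Ck\ln(2m)/s,\qquad\Pr[\|X\|>1/2]\le m^{-2}.\tag{10}$$

*Part 1.* Write $g(A)=\phi(F(A))$ with $F(A)=I-(I+kA)^{-1}$. We have $(I+k\Sigma_S)^{-1}=W(I+X)^{-1}W$. Hence, for $\|X\|\le1/2$,

$$\|F(\Sigma_S)-F(\Sigma)-WXW\|\le2\|X\|^2 .$$

Fourier inversion gives $\phi(A)=\int\hat\phi(t)e^{\mathrm itA}dt$, where $\int(1+t^2)|\hat\phi(t)|\,dt<\infty$. By Duhamel's formula, for each symmetric $A$ there is a linear map $\mathcal L_A$ such that, for all symmetric $B$,

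$$\|\mathcal L_A(B)\|\le C\|B\|,\qquad\|\phi(A+B)-\phi(A)-\mathcal L_A(B)\|\le C\|B\|^2 .$$

Combining these estimates gives

$$\|g(\Sigma_S)-g(\Sigma)\|\le C\|X\|,\qquad\|g(\Sigma_S)-g(\Sigma)-\mathcal L_{F(\Sigma)}(WXW)\|\le C\|X\|^2 .$$

Both bounds also hold for $\|X\|>1/2$, because $0\le g\le1$. Since $\mathbb EX=0$, part 1 follows from (10).

*Parts 2 and 3.* For $a,b\ge0$,

$$|g(a)-g(b)|\le\frac{Ck|a-b|}{(1+ka)(1+kb)} .$$

Let $J$ be the number of times the changed user is sampled, so that $\mathbb EJ=s/m$. By (1),

$$\|\Gamma(I+k\Sigma_S)\|_F\le Ck\|\Sigma_{S'}-\Sigma_S\|_F\le CkJ/s.\tag{11}$$

Since $\|(I+k\Sigma_S)^{-1}\|\le1$, part 2 follows.

If $\|X\|\le1/2$, then $k\Sigma\preceq I+k\Sigma\preceq2(I+k\Sigma_S)$. In that case $\|(I+k\Sigma_S)^{-1}\Sigma^{1/2}\|\le\sqrt{2/k}$. This norm is always at most one. Using (10), (11), $J\le s$ and $k\le m$, we get

$$\mathbb E\|\Gamma\Sigma^{1/2}\|_F\le Ck\Big(\frac{\sqrt{2/k}}m+\frac1{m^2}\Big)\le\frac{C\sqrt k}m.\qquad∎$$

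### A.2 Proof of Theorem 4

Let $G=\lceil2m/k\rceil$ for recommendation, and $G=\lceil2m/\tau\rceil$ for circuits. Then $2\le G\le m$, and $G$ is at most $3m/k$ or $3m/\tau$, respectively. Fix one coordinate vector $e_0$ and call the other outcomes *marked*. Let $\gamma$ be a small absolute constant. The constant $c$ of the theorem is chosen after $\gamma$.

**Lemma 4.** *Give each user a real vector $u_i\perp e_0$ that is either a unit vector or zero. For recommendation, assume that $u_i=0$ for $i>G/2$. For circuits, assume that $\|\sum_iu_i\|\le G$.*

*There are records $z_i$, each depending only on $i$ and $u_i$, for which the marked part of $\Psi$ equals, up to a global phase,*

$$\frac\gamma G\sum_ic_iu_i,\qquad c_i=1+O(\gamma^2).\tag{12}$$

*For recommendation, the query is $e_0$, and it is also the row of each user $i$ with $G/2<i\le G$. For circuits, one fixed circuit of time $\tau$ works for all choices of the $u_i$.*

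*Proof.* For recommendation, let $z_i=\sqrt{1-\gamma^2\|u_i\|^2}\,e_0+\gamma u_i$ for $i\le G$, and let the other rows be zero. The matrix $B=\frac1G\sum_iz_iz_i^\top$ has trace one, and $e_0^\top Be_0\ge1-\gamma^2$. So its top eigenvalue $\lambda_1$ is at least $1-\gamma^2$, and all other eigenvalues are at most $\gamma^2$.

We have $\Sigma=(G/m)B$ and $2/k\le G/m\le3/k$. Hence $g(\Sigma)=vv^\top$, where $v$ is the top unit eigenvector of $B$. Write $v=v_0e_0+v_\perp$ with $v_0\ge0$.

From $e_0^\top Be_0\le v_0^2+\gamma^2$ we get $\|v_\perp\|^2\le2\gamma^2$. Thus $\langle z_i,v\rangle=1+O(\gamma^2)$ for $i\le G$. The eigenvector equation gives

$$v_\perp=\frac\gamma{\lambda_1G}\sum_i\langle z_i,v\rangle u_i.$$

The marked part of $\Psi$ is $v_0v_\perp$, which has the form (12).

For circuits, use the Hamiltonian $H(z)=ze_0^\top+e_0z^\top$ on records $z\perp e_0$ with $\|z\|\le1$, and start in $e_0$. Let $z_i=\gamma mu_i/(\tau G)$, and let $\mu$ be their mean. The marked part of the final state is

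$$\mathrm i\tau\mu\cdot\frac{\sin(\tau\|\mu\|)}{\tau\|\mu\|}.$$

Since $\tau\mu=\frac\gamma G\sum_iu_i$ has norm at most $\gamma$, this also has the form (12). ∎

In case (c), the adversary sees only the answers of users $G/2<i\le G$. These answers are DP in the first $\lfloor G/2\rfloor$ records. So in every case the adversary privately receives $d$ answers whose ideal marked amplitudes are (12). Here $d=Q$ in (a) and (b), and $d=q\lceil G/2\rceil$ in (c).

Convert each answer into a *symbol*. The symbol is its marked outcome if it contains exactly one, counted with multiplicity, and is $\perp$ otherwise.

Put $b=\lceil\ell/(4\varepsilon)\rceil$, so that $e^{b\varepsilon}\le4\delta^{-1/4}$. By group privacy, if $D$ and $D'$ differ in at most $b'\le b$ of the protected records, then every event $A$ in the adversary's view satisfies

$$\Pr_D[A]\le4\delta^{-1/4}\Pr_{D'}[A]+4b'\delta^{3/4}.\tag{13}$$

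**The accuracy terms.** Let $b'=\min(b,\lfloor G/2\rfloor)$. Form $N$ blocks of $b'$ users, where

$$N=\Big\lfloor \frac G{2b'}\Big\rfloor\ \text{ for recommendation},\qquad N=\Big\lfloor\min\Big(\frac m{b'},\frac{G^2}{b'^2}\Big)\Big\rfloor\ \text{ for circuits}.$$

Give each block its own pool of $\lceil1/\delta\rceil$ marked outcomes. Block $j$ chooses $y_j$ uniformly from its pool, and its users take $u_i=e_{y_j}$. All other users take $u_i=0$.

Lemma 4 applies. The total marked intensity $\omega$ is of order $\gamma^2Nb'^2/G^2$. Treating $\gamma$ as a constant,

$$\omega=\Omega\big(\min(1,b/G)\big)\ \text{ for recommendation},\qquad\omega=\Omega\big(\min(1,mb/G^2)\big)\ \text{ for circuits}.$$

In both cases $\omega=\Omega(1/m)$ and $\omega\le1$. By accuracy, the first symbol belongs to $\{y_1,\dots,y_N\}$ with probability at least $\omega/e-\alpha$.

If block $j$ instead uses a fresh choice from its pool, the symbol equals $y_j$ with probability at most $\delta$. Apply (13) and sum over $j$. The same probability is then at most $8m\delta^{3/4}\le8c^{3/4}/m$.

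For small $c$, it follows that $\alpha=\Omega(\omega)$. Since $\alpha\le c$, this forces

$$G=\Omega(b/\alpha)\ \text{ for recommendation},\qquad G^2=\Omega(mb/\alpha)\ \text{ for circuits}.$$

These are the second terms of Theorem 4. Because $G\le m$, they also imply $G\ge2b$.

**The query terms.** Now form $N=\lfloor G/(2b)\rfloor\ge1$ blocks of $b$ users. Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw $x_1,\dots,x_N\in\{\pm1\}^d$ with independent coordinates and mean $p$.

Label $2d$ marked outcomes by pairs $(r,\pm1)$ with $r\in[d]$. The users of block $j$ take $u_i=d^{-1/2}\sum_re_{(r,x_{jr})}$, and all other users take $u_i=0$. Let $\bar x$ be the mean of the $x_j$, and put $\beta=(\gamma Nb/G)^2\in[\gamma^2/16,\gamma^2/4]$.

Define a reference law on symbols by

$$\Pr[(r,\pm1)]=\frac{\beta(1\pm\bar x_r)^2}{4d},$$

with the remaining mass on $\perp$. By (12), an ideal symbol is within $O(\gamma^4)$ of this law in total variation. By sequential maximal coupling, the $d$ actual symbols can therefore be coupled with independent reference symbols, so that each differs with probability at most $\alpha+O(\gamma^4)$.

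Let $f_r$ be the number of symbols $(r,1)$ minus the number of symbols $(r,-1)$, clipped to $[-1,1]$. For reference symbols, the unclipped difference has conditional mean $\beta\bar x_r$. Clipping changes it by at most the number of pairs of symbols with first coordinate $r$, whose mean is at most $\beta^2/2$.

We have $\mathbb E[\bar x_rp_r]=1/3$, and changing one symbol changes $\langle f,p\rangle$ by at most two. For the actual symbols, with $\gamma$ and then $c$ small enough,

$$\mathbb E\langle f,p\rangle\ge d\big(\beta/3-O(\gamma^4)-2\alpha\big)\ge\gamma^2d/100 .$$

Differentiating the product law of the $x_j$ gives

$$(1-p_r^2)\,\partial_{p_r}\mathbb E[f_r\mid p]=\mathbb E\Big[f_r\sum_j(x_{jr}-p_r)\,\Big|\,p\Big].$$

Put $Z_j=\langle f,x_j-p\rangle$. Integrating by parts in $p_r$ and summing over $r$ gives

$$\sum_j\mathbb EZ_j=2\,\mathbb E\langle f,p\rangle\ge\gamma^2d/50.\tag{14}$$

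Suppose the server is instead given a fresh copy of $x_j$. Then $f$ is independent of $x_j$ given $p$, and Hoeffding's inequality bounds $\Pr[Z_j>t]$ by $e^{-t^2/(2d)}$. Apply (13) and use $|Z_j|\le2d$. In the original experiment,

$$\mathbb EZ_j\le\int_0^\infty\min\big(1,4\delta^{-1/4}e^{-t^2/(2d)}\big)\,dt+8db\,\delta^{3/4}\le C\sqrt{d\ell}+8db\,\delta^{3/4}.$$

Summed over $j$, the last terms contribute at most $8dm\delta^{3/4}\le\gamma^2d/100$. Comparing with (14) gives

$$d\le CN^2\ell\le CG^2\varepsilon^2/\ell .$$

Taking $d=Q$ gives the first terms of (a) and (b). Taking $d\ge qG/2$ gives the first term of (c). Each bound in Theorem 4 follows by averaging its two terms. ∎
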